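# Active learning of reset-free event-recording automata: an algorithm and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset-free event-recording automaton (RERA) has one clock per action, and each transition may or may not reset the clock of its action. Henry, Jéron and Markey proposed a method for learning deterministic RERAs from membership and equivalence queries, with RERAs as candidates. They gave no bound on its overall cost.

We determine the complexity of this problem over a fixed alphabet. Our learner asks polynomially many equivalence queries and runs in time $\mathrm{poly}(n,K,m)\cdot 2^d$. Here $n$ is the number of locations, $K$ bounds the constants, $m$ bounds the size of counterexamples, and $d$ bounds the number of events of a counterexample that occur at an exact integer distance from an earlier date. The time is polynomial when there are at most two actions, or when guards only use $<$ and $\ge$. For fixed $K$ it never exceeds $2^{O(n)}\mathrm{poly}(m)$.

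The exponential factor is necessary. With three actions and $K=5$, every learner whose candidates are deterministic RERAs needs $2^{\Omega(n)}$ queries, whatever its computing power and the size of its candidates.

## 1 Introduction

In active learning [Ang87], a learner identifies an unknown language by questioning a teacher. A *membership query* asks whether a word is in the language. An *equivalence query* submits a candidate automaton, and is answered by "yes" or by a word that the candidate misclassifies. Deterministic finite automata can be learned in this way in polynomial time.

Timed automata (TAs) [AD94] add clocks, which transitions can test and reset. A timed word shows actions and their dates, but no resets. The learner thus has to work out which dates must be remembered, and in which clocks.

This question does not arise for event-recording automata [AFH99], where the actions determine the resets. Their learning is studied in [GJP06, GJL10]. One-clock deterministic TAs are treated in [ACZZZ20, XAZ22, DGS26]. Henry, Jéron and Markey [HJM20] introduced RERAs to study unobservable resets with several clocks. Their method stores all reset choices, prunes the invalid ones, and builds one candidate RERA per remaining reset strategy. They prove that its updates are sound, but do not bound the total number of queries, and they ask how to avoid building all strategies. Since then, Waga [Wag23] and Teng, Zhang and An [TZA24] have given learners for all deterministic TAs. Their bounds are exponential in the size of the target, and their candidates need not be RERAs even when the target is one.

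We settle the problem of [HJM20] in its original form, where the target and all candidates are deterministic RERAs. The alphabet is fixed, and $K$ is known and counted in unary.

- We give a learner running in time $\mathrm{poly}(n,K,m)\cdot 2^d$, where $d$ counts exact timing coincidences in a counterexample (Theorem 1). It therefore learns every RERA up to a set of measure zero in polynomial time. It also learns RERAs with half-open guards exactly in polynomial time (Corollary 1).
- With at most two actions, the same learner is exact and polynomial for all targets and all teachers (Theorem 1).
- With three or more actions, fixed $K\ge5$ and counterexamples of polynomial size, $2^{\Theta(n)}$ queries are necessary and sufficient. The factor $2^d$ cannot be replaced by $2^{o(d)}$ (Theorems 1 and 2).

The closest work is [HJM20]. We adapt its notion of invalidity, and the adjacent pairs that it takes from [GJP06]. Choosing resets by solving a game comes from [BSJK11], and was suggested as a lead in [HJM20]. Our warps are the automorphisms of time used in [BL12]. Our critical instants and links resemble the memorable values of register automata [HSJC12] and the renaming equations of [Wag23]. We eliminate candidate states as in [VGRW22], and decompose counterexamples as in [RS93]. The final counting step of the lower bound is Angluin's [Ang88].

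Three ingredients are new: an analysis of when the choice of a reset is really open, a way of turning a lost game into new observations, and the hard family of languages.

Appendix A contains the pseudo-code, and Appendix B contains all proofs.

## 2 Preliminaries

We fix an alphabet $\Sigma$ of $k$ actions and an integer $K\ge1$. All polynomials may depend on $k$. For reals, $s\equiv s'$ means $s-s'\in\mathbb Z$.

### 2.1 Timed automata

We use absolute dates. A *timed word* is a sequence of events $w=(\tau_1,a_1)\cdots(\tau_l,a_l)$ with $0=\tau_0\le\tau_1\le\dots\le\tau_l$, and we put $\mathrm{end}(w)=\tau_l$. A *suffix for* $u$ is a timed word $v$ with no event before $\mathrm{end}(u)$, so that $uv$ is a timed word.

**Definition 1.** A *RERA* has a finite set of locations, an initial location, accepting locations, and clocks $X=\{x_a\mid a\in\Sigma\}$. Its transitions are tuples $(\ell,a,g,r,\ell')$. The guard $g$ is a conjunction of constraints $x\sim c$, with $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The reset $r$ is $\emptyset$ or $\{x_a\}$. The RERA is *deterministic* if distinct transitions with the same source and action have disjoint guards.

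In [HJM20], transitions with the same effect may overlap. Splitting guards removes this difference without changing the locations or the bound on constants.

A *configuration* $(\ell,\eta,\tau)$ gives the location, the date $\eta(x)\le\tau$ of the last reset of each clock, and the current date. Initially all dates are $0$. An event $(t,a)$ with $t\ge\tau$ takes an $a$-transition whose guard holds for the clock values $t-\eta(x)$. A reset sets $\eta(x_a)$ to $t$. A word is accepted if it has a run ending in an accepting location.

The *ticks* of a configuration are the instants at which its clocks can reach a constant:
$$\mathrm{Tick}(\eta,\tau)=\{\eta(x)+c\mid x\in X,\ c\in\{0,\dots,K\}\}\cap[\tau,\infty).$$
We also use this notation for partial maps $\eta$.

Two configurations are *region-equivalent* if they have the same location and the same clocks of value at most $K$, and if these values agree on their integer parts, on being integers, and on the order of their fractional parts.

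### 2.2 Timed languages

The target $\mathcal A$ is a deterministic RERA with $n$ locations and constants at most $K$. We complete it with a rejecting sink. By [AD94] it then has at most
$$N=(n+1)\,k!\,2^k(2K+2)^k$$
classes of region-equivalent configurations. We write $f(w)\in\{+,-\}$ for its verdict on $w$.

The learner knows only $\Sigma$ and $K$, and its candidates must be deterministic RERAs. Counterexamples have rational dates.

**Definition 2.** The $j$-th event of a timed word is a *coincidence* if $\tau_j-\tau_i\in\{0,\dots,K\}$ for some $0\le i<j$.

We let $m$ be the largest bit size, and $d$ the largest number of coincidences, of the counterexamples received so far.

For a word $u$ with dates $\tau_i$, let $\eta_u$ give the reset dates of $\mathcal A$ after $u$. We put
$$T_{\mathcal A}(u)=\mathrm{Tick}(\eta_u,\mathrm{end}(u)),\qquad T(u)=\{\tau_i+c\mid 0\le i\le|u|,\ c\in\{0,\dots,K\}\}\cap[\mathrm{end}(u),\infty).$$
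The learner knows $T(u)$. It does not know the subset $T_{\mathcal A}(u)$, which has at most $k(K+1)$ elements and at most $k$ fractional parts.

**Definition 3.** A *warp* is an increasing bijection $\pi:\mathbb R\to\mathbb R$ with $\pi(s+1)=\pi(s)+1$. It acts on words by changing the dates of their events.

For a finite set $C\subseteq\mathbb R$, we write $v\approx_C v'$ if $v$ and $v'$ have the same sequence of actions and

1. for $1\le i<j$, the differences $\tau_j-\tau_i$ and $\tau'_j-\tau'_i$ compare alike with each of $0,\dots,K$;
2. for $i\ge1$, the dates $\tau_i$ and $\tau'_i$ compare alike with each element of $C$.

The classes of $\approx_C$ are convex. If $v\approx_C v'$, then $\pi(v)\approx_{\pi(C)}\pi(v')$ for every warp $\pi$. If $\pi$ fixes $C$ pointwise, then $v\approx_C\pi(v)$.

**Proposition 1.**

(a) *In any RERA, applying one warp to a configuration and to the word read from it does not change the transitions taken.*

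(b) *If $v,v'$ are suffixes for $u$ and $v\approx_C v'$ with $C\supseteq T_{\mathcal A}(u)$, then $f(uv)=f(uv')$.*

(c) *Let $s\ge\mathrm{end}(u)$ and $D=T(u)\setminus(s+\mathbb N)$. If two suffixes $v\approx_D v'$ for $u$ satisfy $f(uv)\ne f(uv')$, then $s\in T_{\mathcal A}(u)$.*

A few warps suffice to compare the futures of two words $u$ and $u'$. Choose $0\le j\le k$ and points $\mathrm{end}(u)=s_0<\dots<s_j<s_0+1$ of $T(u)$. Choose points $s'_0,\dots,s'_j$ of $T(u')$ in the same way. There is one warp that maps each $s_i$ to $s'_i$ and is affine between consecutive points of $\{s_0,\dots,s_j\}+\mathbb Z$. Let $\Pi(u,u')$ be the set of these warps. It is non-empty and has at most $(|u|+1)^k(|u'|+1)^k$ elements.

**Proposition 2.** *If $u$ and $u'$ lead $\mathcal A$ to region-equivalent configurations, then some $\pi\in\Pi(u,u')$ satisfies $f(uv)=f(u'\pi(v))$ for all suffixes $v$ for $u$.*

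## 3 Observation structure

Our structure contains no guesses about resets. It records instants that the target is proved to remember, and guesses about which words have the same future. The proofs take the following form.

**Definition 4.** Let $s\ge\mathrm{end}(u)$. Two suffixes $y,y'$ for $u$, with dates $\tau_i$ and $\tau'_i$, form an *adjacent pair for $(u,s)$* if

- $y\approx_\emptyset y'$ and $f(uy)\ne f(uy')$;
- whenever $\tau_i\ne\tau'_i$, we have $\tau_i\in s+\mathbb N$, and the closed interval between $\tau_i$ and $\tau'_i$ contains no point of $T(u)\setminus\{\tau_i\}$.

**Example 1.** Suppose that the target accepts $(\tau_1,a)(\tau_2,a)$ exactly when $\tau_2-\tau_1\le1$, and let $u=(0.7,a)$. Then $(1.7,a)$ and $(1.8,a)$ form an adjacent pair for $(u,1.7)$.

**Proposition 3.** *Let $(y,y')$ be an adjacent pair for $(u,s)$. For every finite $D$ disjoint from $s+\mathbb N$, one can compute a suffix $y''\approx_D y$ for $u$ with $f(uy'')\ne f(uy)$. Moreover $s\in T_{\mathcal A}(u)$.*

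For a word $b$ with dates $\tau_0,\dots,\tau_l$, let $\gamma_b$ be the least positive distance between points of $\{\tau_0,\dots,\tau_l\}+\mathbb Z$. The *extensions* of $b$ are the words $b\,(t,a)$ with $a\in\Sigma$ and $t\in T(b)\cup(T(b)+\gamma_b/2)$.

Given a set $B$ of words, a *link* is a triple $(e,\pi,b')$, where $e$ is an extension of a word of $B$, $b'\in B$ and $\pi\in\Pi(e,b')$. The link is *correct* if $f(ev)=f(b'\pi(v))$ for all suffixes $v$ for $e$.

**Definition 5.** An *observation structure* consists of:

- a finite, non-empty, prefix-closed set $B$ of timed words;
- for each $b\in B$, a set $C(b)$ of *critical instants*, with an adjacent pair for $(b,s)$ for each $s\in C(b)$. This set is *closed*: if $s\in C(b)$ and $s-1\ge\mathrm{end}(b)$, then $s-1\in C(b)$;
- a set of *discarded* links, none of which is correct.

Every extension of a word of $B$ must have a link that is not discarded. One such link is chosen as its *current link*.

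Proposition 3 gives $C(b)\subseteq T_{\mathcal A}(b)\subseteq T(b)$.

The set $C(b)$ cuts $[\mathrm{end}(b),\infty)$ into *cells*, each with a *representative* date inside it.

- A *point cell* is a singleton $\{s\}$ with $s\in C(b)$. Its representative is $s$.
- An *interval cell* is a connected component of the rest. If its left endpoint is $s$, its representative is $s+\gamma_b/2$. This date is not in $T(b)+\mathbb Z$.

A *move* of $b$ consists of an action $a$ and a cell. When discussing a move, we always write $t$ for the representative, $e=b\,(t,a)$ for the extension, and $(e,\pi,b')$ for its current link. We also put
$$C_e=\pi^{-1}(C(b')).$$
This closed subset of $[t,\infty)$ is the set of instants that the structure predicts to be critical after $e$.

**Definition 6.** A *chain* is a sequence of words, together with a justification that any two consecutive ones are, in either order,

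- **(S1)** $bv$ and $bv'$, where $b\in B$ and $v\approx_{C(b)}v'$; or
- **(S2)** $ev$ and $b'\pi(v)$, where $(e,\pi,b')$ is a current link.

An *inconsistency* is a chain whose first and last words have different verdicts.

## 4 Updating an observation structure

The learner starts with $B=\{\varepsilon\}$, $C(\varepsilon)=\emptyset$ and no discarded link. Every later change is caused by an inconsistency.

### 4.1 Finding an adjacent pair

**Proposition 4.** *Let $C$ be finite, and let $v\approx_C v'$ be suffixes for $u$ with $f(uv)\ne f(uv')$. With membership queries, one can find in polynomial time an instant $s\notin C$ and an adjacent pair for $(u,s)$.*

### 4.2 Dealing with inconsistency

Given an inconsistency, an *update* queries its words and picks a step at which the verdict changes.

- If the step is of type (S1), Proposition 4 gives an instant $s\notin C(b)$. We add to $C(b)$ all $s-i\ge\mathrm{end}(b)$ with $i\in\mathbb N$. The same adjacent pair serves for all of them.
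- If the step is of type (S2), the link is incorrect and we discard it. If $e$ has no link left, we add $e$ to $B$ with $C(e)=\emptyset$. This creates the correct link $(e,\mathrm{id},e)$.

**Proposition 5.** *We always have $|B|\le N$, and the number of updates is at most*
$$U=k(K+1)N\,\bigl(1+2N^2(N+1)^{2k}\bigr).$$

### 4.3 Dealing with incoherence

An instant that matters after an event should already matter before it, unless it can be measured from that event. Accordingly, the structure is *coherent* if every move of every $b\in B$ satisfies
$$C_e\setminus(t+\mathbb N)\subseteq C(b).$$

**Proposition 6.** *If the structure is not coherent, one can compute an inconsistency with three steps.*

## 5 Building a candidate timed automaton

In this section the structure is coherent. A candidate must keep the critical instants in its clocks, although an event with action $a$ can only be stored in $x_a$.

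**Reset selection.** A *position* is a pair $(b,\mu)$, where $b\in B$ and $\mu$ is a partial map from $X$ to $[\mathrm{end}(b)-K,\mathrm{end}(b)]$, such that

- all values of $\mu$ lie in $C(b)+\mathbb Z$;
- $C(b)\subseteq\mathrm{Tick}(\mu,\mathrm{end}(b))$.

The map $\mu$ gives the reset dates of the clocks in use. As $C(b)$ has at most $k$ fractional parts, there are at most
$$M=N\,(k(K+1)+1)^k$$
positions. The initial position is $q_0=(\varepsilon,\mu_0)$, where $\mu_0$ is constantly $0$ if $C(\varepsilon)\ne\emptyset$, and is nowhere defined otherwise.

Consider a position $(b,\mu)$ and a move of $b$. There are two *decisions*. The decision *keep* sets $\mu_1=\mu$, and the decision *reset* sets $\mu_1=\mu[x_a\mapsto t]$. Let $\mu_2$ be the restriction of $\mu_1$ to the clocks $x$ with $\mu_1(x)\ge t-K$ and $\mu_1(x)\in C_e+\mathbb Z$. The decision is *feasible* if $C_e\subseteq\mathrm{Tick}(\mu_2,t)$. In that case $(b',\pi\circ\mu_2)$ is a position, called the *successor*.

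**Definition 7.** A decision is *allowed* if it is feasible and obeys the following rules.

- **(D1)** If $t\notin C_e$, the decision must be *keep*.
- **(D2)** If $t\in C_e$, and there is no $s\in C_e$ with $\mu(x_a)\equiv s\not\equiv t$, the decision must be *reset*. This includes the case where $\mu(x_a)$ is undefined.
- **(D3)** Otherwise there is no further restriction.

A move is a *dilemma* at a position if both decisions are allowed.

**Proposition 7.** *If a move is a dilemma, then its cell is a point cell and $k\ge3$.*

**Invalid positions.** A *refutation* of a position $q$ is a finite tree whose nodes each carry a position and a move. The root carries $q$. Each node has one child per allowed decision, and this child carries the corresponding successor. At a leaf, therefore, no decision is allowed.

A position with a refutation is *invalid*. Its *rank* $\mathrm{rk}(q)$ is the least $j$ such that some refutation of $q$ has at most $j$ dilemmas on every branch. Other positions have rank $\infty$.

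**Proposition 8.** *All ranks can be computed in polynomial time. An invalid position $q$ has rank at most $M$. It has a refutation of height at most $M$ with at most $2^{\mathrm{rk}(q)}$ leaves, which can be built in polynomial time per node.*

**Constructing a candidate RERA.** The locations of the candidate $\mathcal H$ are the positions. The initial one is $q_0$, and $(b,\mu)$ is accepting when $f(b)=+$.

At a position $(b,\mu)$, write each $s\in C(b)$ as $\mu(x_s)+c_s$, for some clock $x_s$ and some $c_s\in\{0,\dots,K\}$. The guard of a move is
$$\bigwedge_{s\in C(b)}x_s\sim_s c_s,$$
where ${\sim_s}\in\{<,=,>\}$ is the relation for which $t\sim_s s$.

If the move has an allowed decision, $\mathcal H$ takes one whose successor has maximal rank. The transition goes to this successor, and resets $x_a$ exactly when the decision is *reset*. If no decision is allowed, there is no transition. Distinct cells have disjoint guards, so $\mathcal H$ is a deterministic RERA.

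**Proposition 9.** *Let $w$ be a timed word. If $\mathcal H$ has a run on $w$ ending in $(b,\mu)$, one can compute a chain from $w$ to $b$ with $O(|w|)$ steps. If $\mathcal H$ has no run on $w$, then $\mathrm{rk}(q_0)$ is at most the number of coincidences of $w$, and it is $0$ when $k\le2$.*

**Dealing with invalidity.** The target does manage to keep its own critical instants. So if $q_0$ is invalid, the structure contains an error. The next proposition locates it by playing a refutation against the target. Its proof also shows that rules (D1) and (D2) lose nothing.

**Proposition 10.** *From a refutation of $q_0$, one can compute an inconsistency using at most $4k(K+1)$ membership queries per node.*

The learner (Algorithm 1) makes the structure coherent and submits $\mathcal H$, even when $q_0$ is invalid. If $\mathcal H$ has a run on the counterexample, Proposition 9 gives an inconsistency. Otherwise the counterexample bounds the rank of $q_0$, and Proposition 10 applies. A refutation is thus explored only after the teacher has supplied a word that bounds its size.

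**Theorem 1.** *Algorithm 1 learns every deterministic RERA with $n$ locations and constants at most $K$. Its candidates are deterministic RERAs with constants at most $K$ and at most $M\le n\cdot\mathrm{poly}(K)$ locations. It asks at most $U+1=\mathrm{poly}(n,K)$ equivalence queries. Its running time, including membership queries, is at most*
$$\mathrm{poly}(n,K,m)\quad\text{if }|\Sigma|\le2,\qquad\qquad \mathrm{poly}(n,K,m)\cdot2^{\min(d,M)}\quad\text{if }|\Sigma|\ge3.$$

**Corollary 1.** *Over every fixed alphabet, the following can be done in time $\mathrm{poly}(n,K,m)$.*

(a) *Learning a deterministic RERA that agrees with the target on all words without coincidences, from a teacher who tests equivalence on these words. For each sequence of actions, the excluded dates form a set of Lebesgue measure zero.*

(b) *Learning exactly a deterministic RERA whose guards use only $<$ and $\ge$, with candidates of the same kind and arbitrary counterexamples.*

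## 6 A matching lower bound

To exchange the contents of two variables using a third, one must first save the variable that will be overwritten first. Our languages require the automaton to exchange $x_b$ and $x_c$ using $x_a$, but they reveal the order of the overwrites only after $x_a$ has been set. There are $h$ attempts, and one success is enough.

Let $a,b,c\in\Sigma$ be distinct. For $z\in\{0,1\}^h$, the *script* of $z$ is a sequence of triples (action, colour, round), built as follows.

- It starts with $(b,\mathrm{red},0)(c,\mathrm{blue},0)$.
- For $i=1,\dots,h$, *stage* $i$ is the following sequence, with $4(i-1)$ added to all rounds:
$$(a,\mathrm{red},1)(a,\mathrm{blue},1)\ S_{z_i}\ (a,\mathrm{green}_i,3)(b,\mathrm{red},4)(c,\mathrm{blue},4)(a,\mathrm{green}_i,4).$$
Here $S_0=(c,\mathrm{red},2)(b,\mathrm{blue},2)$ and $S_1=(b,\mathrm{blue},2)(c,\mathrm{red},3)$.
- It ends with $(b,\mathrm{white},4h)(a,\mathrm{red},4h+1)(a,\mathrm{white},4h+1)$.

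Let $E_z$ be the set of timed words with this sequence of actions in which any two events of the same colour are separated by exactly the difference of their rounds. The actions determine $z$, so these sets are disjoint. Put
$$L=\bigcup_zE_z,\qquad L_z=L\setminus E_z.$$

**Proposition 11.** *Each $L_z$ is accepted by a deterministic RERA with $O(h)$ locations and constants at most $5$.*

**Proposition 12.** *Each $E_z$ is non-empty. Every deterministic RERA disagrees with $L$ on some word of $8h+5$ events, whose dates are strictly increasing and have $O(\log h)$ bits.*

**Theorem 2.** *Let $|\Sigma|\ge3$ and $K\ge5$. Consider any learner whose candidates are deterministic RERAs, of any size and with any integer constants. For every $h\ge1$, a teacher can force it to ask $2^h-1$ queries on a target with $O(h)$ locations, while giving only counterexamples of $8h+5$ events and $O(h\log h)$ bits.*

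In particular $d\le8h+5$ here. The exponent in Theorem 1 is therefore optimal up to a constant factor, both in $d$ and, for fixed $K$, in $n$.

## 7 Conclusion

Learning RERAs with RERA candidates is polynomial for at most two actions and exponential from three actions on. The exponential cost comes entirely from exact coincidences between dates. These let one instant be held by several clocks, and so create a real choice of which copy to keep.

We have not optimised the degrees of the polynomials, which grow with the alphabet. We also leave open the case of three actions with $K\le4$, and the corresponding classification when each action may reset a prescribed set of clocks.

## A Algorithms

**Algorithm 1.** Learning a RERA.

```
B := {ε};  C(ε) := ∅;  no link is discarded
loop
    while the structure is not coherent do
        Update(the inconsistency of Proposition 6)
    compute the positions, their ranks, and the candidate H
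    if the teacher accepts H then return H
    w := the counterexample
    if H has a run on w then
        Update(the chain of Proposition 9)
    else
        build the refutation of q0 given by Proposition 8
        Update(the inconsistency of Proposition 10)
```

**Algorithm 2.** Update, applied to an inconsistency.

```
query the words of the chain; pick a step where the verdict changes
if this step is of type (S1), at b, then
    find s ∉ C(b) and an adjacent pair (Proposition 4)
    add s, s−1, ... to C(b), as long as they are ≥ end(b)
else
    discard the link (e, π, b') of this step
    if e has no link left then add e to B, with C(e) := ∅
choose a current link for each extension that lacks one
```

## B Proofs

### B.1 Proofs of Section 2

**Proof of Proposition 1.** (a) For an integer $c$ we have $\pi(s'+c)=\pi(s')+c$. Hence $s-s'$ and $\pi(s)-\pi(s')$ compare alike with $c$, and every guard keeps its truth value.

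(b) Suppose that the two runs agree before the $j$-th event of the suffixes. A clock reset during the suffix has value $\tau_j-\tau_i$, which is covered by condition 1 of Definition 3. For any other clock $x$, a constraint compares $\tau_j$ with $\eta_u(x)+c$. If this instant precedes $\mathrm{end}(u)$, it precedes the $j$-th date of both suffixes. Otherwise it lies in $T_{\mathcal A}(u)$, and condition 2 applies. So the same transition is taken.

(c) By (b), $T_{\mathcal A}(u)\not\subseteq D$. Hence $s+i=\eta_u(x)+c$ for some clock $x$, some $i\in\mathbb N$ and some $c\in\{0,\dots,K\}$. Since $s\ge\mathrm{end}(u)\ge\eta_u(x)$, we have $0\le c-i\le K$. So $s$ is a tick. ∎

**Proof of Proposition 2.** Let $s_1<\dots<s_j$ be the points of $T_{\mathcal A}(u)$ strictly between $\mathrm{end}(u)$ and $\mathrm{end}(u)+1$, and define the $s'_i$ likewise for $u'$. Each clock with a non-integer value $\xi<K$ contributes the point $\eta_u(x)+\lceil\xi\rceil$, and no other clock contributes. These points are ordered in the reverse order of the fractional parts of the values.

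By region equivalence, the two lists have the same length $j\le k$. The associated warp $\pi\in\Pi(u,u')$ satisfies $\pi(\eta_u(x))=\eta_{u'}(x)$ for every clock of value at most $K$. So the image under $\pi$ of the configuration after $u$ differs from the configuration after $u'$ only in clocks that exceed $K$ in both. Guards cannot detect this difference, and Proposition 1(a) concludes. ∎

### B.2 Proofs of Section 3

**Proof of Proposition 3.** Let $y''=(1-\lambda)y+\lambda y'$, computed date by date, with $0<\lambda\le1$. By convexity $y''\approx_\emptyset y$. The second condition of adjacency then gives $y''\approx_{T(u)}y'$, so $f(uy'')=f(uy')\ne f(uy)$.

The dates of $y$ that move lie in $s+\mathbb N$, hence outside $D$. Thus $y''\approx_D y$ as soon as each of them moves by less than its distance to $D$. For the last claim, take $D=T(u)\setminus(s+\mathbb N)$ and apply Proposition 1(c). ∎

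### B.3 Proofs of Section 4

**Proof of Proposition 4.** The words $v_\lambda=(1-\lambda)v+\lambda v'$, for $0\le\lambda\le1$, are all $\approx_C$-equivalent. Call *breakpoints* the values $0$ and $1$, and the values of $\lambda$ at which a non-constant date of $v_\lambda$ lies in $T(u)$. There are at most $|v|\,|T(u)|+2$ of them. By Proposition 1(b), $f(uv_\lambda)$ is constant on each open interval between consecutive breakpoints.

We query each breakpoint and one value in each interval. This finds a breakpoint $\lambda$ whose verdict differs from that of a neighbouring interval. Put $z=v_\lambda$. Let $\gamma$ be the least positive distance between points of $(T(u)\cup\{\text{dates of }z\})+\mathbb Z$. Choose $z'=v_{\lambda'}$, with $\lambda'$ in that interval, so that all dates move by less than $\gamma/2$.

Group the events of $z$ by the fractional parts of their dates. Replace the dates of $z$ by those of $z'$, one group at a time. Each intermediate sequence is a suffix for $u$ that is $\approx_C$-equivalent to $z$, for three reasons:

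- each date is that of $z$ or that of $z'$;
- a difference within a group is that of $z$ or that of $z'$;
- a difference between two groups is at distance at least $\gamma$ from $\mathbb Z$ in $z$, and changes by less than $\gamma$.

Two consecutive words $y,y'$ of this sequence have different verdicts. They differ on a single group, which in $y$ still has the dates of $z$. Let $\theta$ be the fractional part of these dates. Let $s$ be the least instant with $s\equiv\theta$, $s\ge\mathrm{end}(u)$ and $s\notin C$.

A date lying in $C$ does not move, since $z\approx_C z'$. So the moving dates of $y$ lie in $s+\mathbb N$. They move by less than $\gamma$, and hence meet no other point of $T(u)$. Thus $(y,y')$ is an adjacent pair for $(u,s)$. ∎

**Proof of Proposition 5.** Correct links are never discarded. By Proposition 2, a word therefore enters $B$ only if its configuration is not region-equivalent to that of any word of $B$. So $|B|\le N$. As $B$ is prefix-closed, its words have length less than $N$.

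Each set $C(b)\subseteq T_{\mathcal A}(b)$ grows at most $k(K+1)$ times. Each $b$ has at most $2kN(K+1)$ extensions. Each extension has at most $N(N+1)^{2k}$ links, and each link is discarded at most once. Adding up gives $U$. ∎

**Proof of Proposition 6.** Take a move and an instant $s\in C_e$ with $s\notin t+\mathbb N$ and $s\notin C(b)$. Since $s\ge t$, we have $s\not\equiv t$. Since $C(b)$ is closed, it does not meet $s+\mathbb N$. Hence $D=C(b)\cup\{t,t+1,\dots,t+K\}$ is disjoint from $s+\mathbb N$.

Apply Proposition 3 to the pair stored for $(b',\pi(s))$. It gives suffixes $y\approx_{\pi(D)}y''$ with $f(b'y)\ne f(b'y'')$. By the choice of $D$,
$$(t,a)\,\pi^{-1}(y)\ \approx_{C(b)}\ (t,a)\,\pi^{-1}(y'').$$
So the sequence $b'y,\ e\,\pi^{-1}(y),\ e\,\pi^{-1}(y''),\ b'y''$ is an inconsistency. ∎

### B.4 Proofs of Section 5

**Proof of Proposition 7.** Rule (D3) applies, so $t\in C_e$ and $\mu(x_a)\equiv s\not\equiv t$ for some $s\in C_e$. As *keep* is feasible, some clock $x$ has $\mu(x)\equiv t$. As *reset* is feasible, some clock $x'\ne x_a$ has $\mu(x')\equiv s$. The clocks $x_a,x,x'$ are distinct, so $k\ge3$.

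Moreover $t\equiv\mu(x)\in C(b)+\mathbb Z$. The representative of an interval cell is never in this set. ∎

**Proof of Proposition 8.** Among the refutations of $q$ that achieve its rank, take one with the fewest nodes. No position occurs twice on a branch. Otherwise we could replace the subtree at the upper occurrence by the subtree at the lower one, without adding dilemmas to any branch. So the height and the rank are at most $M$. Only dilemmas have two children, which bounds the number of leaves.

Let $r_i(q)$ be defined like the rank, but using only refutations with at most $i$ nodes on each branch. Then $r_0=\infty$ and
$$r_{i+1}(q)=\min_{\text{moves}}\Bigl(\delta+\max_{q'}r_i(q')\Bigr).$$
Here $q'$ ranges over the successors by allowed decisions, the empty maximum is $0$, and $\delta$ is $1$ for a dilemma and $0$ otherwise. We have $\mathrm{rk}=r_M$, and the minimising moves give the required refutation. ∎

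**Proof of Proposition 9.** We follow $\mathcal H$ along $w$. We maintain a position $q=(b,\mu)$, a total map $\eta$ extending $\mu$, and a suffix $y$ for $b$, with two properties:

- a chain from $w$ to $by$ is known;
- from $(q,\eta,\mathrm{end}(b))$, the candidate behaves on $y$ as it does on the unread part of $w$.

Initially $q=q_0$, $\eta=0$ and $y=w$.

Let $y=(t_0,a)\,y'$. As $\eta$ extends $\mu$, the only move whose guard holds is the one whose cell contains $t_0$. Suppose that this move has an allowed decision. The transition then leads to a configuration $(q',\eta_1,t_0)$ with $q'=(b',\pi\circ\mu_2)$.

*Claim.* There is a warp $\rho$ such that $\rho(t_0)=t$, $\rho(y)\approx_{C(b)}y$, and $\rho\circ\eta_1$ extends $\mu_2$.

For a point cell the identity works. For an interval cell, let
$$F=\{s\in C(b)\mid s\text{ lies after the cell}\}+\mathbb Z.$$
Since $C(b)$ is closed, $F$ does not meet the cell. So some warp $\rho$ fixes $F$ pointwise and maps $t_0$ to $t$: a translation if $F$ is empty, and a piecewise affine map otherwise.

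The instants of $C(b)$ before the cell precede all events of $y$ and of $\rho(y)$. Those after the cell are fixed by $\rho$. Hence $\rho(y)\approx_{C(b)}y$.

Now let $x$ be in the domain of $\mu_2$. If $x$ has just been reset, then $\rho(\eta_1(x))=t=\mu_2(x)$. Otherwise $\eta_1(x)=\mu_2(x)=\mu(x)\equiv s$ for some $s\in C_e$. As $\mu(x)\in C(b)+\mathbb Z$ and $t\notin T(b)+\mathbb Z$, we have $s\not\equiv t$. Coherence gives $s\in C(b)$. Since $s>t$, the instant $s$ lies after the cell. So $\mu(x)\in F$, and $\rho$ fixes it. This proves the claim.

The words $by$, $\ b\rho(y)=e\,\rho(y')$ and $b'\,\pi\rho(y')$ form a chain. By Proposition 1(a), we can continue with $q'$, $\pi\rho\circ\eta_1$ and $\pi\rho(y')$. If all of $w$ is read, we obtain a chain from $w$ to $b$.

Otherwise the run stops at a move with no allowed decision, so its last position has rank $0$. Since $\mathcal H$ chooses successors of maximal rank, each transition $q\to q'$ of the run satisfies $\mathrm{rk}(q)\le\mathrm{rk}(q')+\delta$, with $\delta$ as above. Hence $\mathrm{rk}(q_0)$ is at most the number of dilemmas on the run.

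By Proposition 7 there are no dilemmas if $k\le2$. In general, the guard of a dilemma contains an equality $x_s=c_s$, so the event of $w$ that takes it is a coincidence. ∎

**Proof of Proposition 10.** The proof has three parts. We turn the branches of the refutation into timed words, we test the target on them, and we show that some test must fail.

*Realising the refutation.* To each node, with position $(b,\mu)$, we attach a word $w$ and a warp $\psi$ with $\psi(\mathrm{end}(b))=\mathrm{end}(w)$, such that:

> **(R)** For each suffix $y$ for $b$, we can compute a chain from $by$ to $w\,\psi(y)$.

The root gets $\varepsilon$ and the identity.

For the move of a node, choose a warp $\rho$ that fixes $T(b)$ pointwise, as follows. For a point cell, $\rho$ is the identity. For an interval cell with left endpoint $s$, we require that $\psi\rho(t)$ be congruent neither to $0$ nor to a date of $w$. To achieve this, try $|w|+2$ equally spaced values in $(s,s+\gamma_b)$ for $\rho(t)$. Their images under $\psi$ are pairwise incongruent, so one of them is suitable.

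Put
$$\chi=\psi\rho,\qquad w'=w\,(\chi(t),a),\qquad\psi'=\chi\pi^{-1}.$$
Note that $\chi$ and $\psi$ agree on $T(b)+\mathbb Z$. For a suffix $y$ for $b'$, let $z=(t,a)\,\pi^{-1}(y)$. Then $b'y,\ bz,\ b\rho(z)$ is a chain, and (R) continues it to $w\chi(z)=w'\psi'(y)$. So (R) holds for $b'$, $w'$ and $\psi'$. We attach $(w',\psi')$ to the children of the node, if it has any.

*Tests.* At each node, leaves included, and for each $s\in C(b')$, apply Proposition 3 with $D=\psi'^{-1}(T(w'))\setminus(s+\mathbb N)$. It gives suffixes $y\approx_D y''$ with $f(b'y)\ne f(b'y'')$. Test whether
$$f(b'y)=f(w'\psi'(y))\quad\text{and}\quad f(b'y'')=f(w'\psi'(y'')).$$
If either equality fails, (R) gives an inconsistency and we are done.

Suppose that all tests succeed. Proposition 1(c) then gives, at every node,
$$\chi(C_e)=\psi'(C(b'))\subseteq T_{\mathcal A}(w').\tag{1}$$

*Following the target.* Consider the following property of a node.

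> **(I)** For every clock $x$ with $\eta_w(x)\ge\mathrm{end}(w)-K$ and $\eta_w(x)\in\psi(C(b))+\mathbb Z$, the date $\mu(x)$ is defined and $\psi(\mu(x))\in\eta_w(x)+\mathbb N$.

In words, if a clock of the target holds a critical fractional part, then the same clock holds it in the position, with a date at least as recent.

The root satisfies (I). We show that every node satisfying (I) has a child satisfying (I). This contradicts the finiteness of the tree.

Take the decision prescribed by (D1) or (D2). Under (D3), take the decision that $\mathcal A$ takes on the last event of $w'$. Let $x$ be a clock such that
$$\eta_{w'}(x)\ge\chi(t)-K\quad\text{and}\quad\eta_{w'}(x)\equiv\chi(s)\text{ for some }s\in C_e.\tag{2}$$
We claim that $\mu_1(x)$ is defined and that
$$\chi(\mu_1(x))\in\eta_{w'}(x)+\mathbb N.\tag{3}$$

*Case 1: $\mathcal A$ resets $x$ on this event.* Then $x=x_a$ and $\eta_{w'}(x)=\chi(t)$. So $s\equiv t$, and $t\in C_e$ by closedness. Under both (D2) and (D3) our decision is *reset*, and (3) holds.

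*Case 2: $\mathcal A$ does not reset $x$.* Then $\eta_{w'}(x)=\eta_w(x)$. We first check that $s\in C(b)+\mathbb Z$. If $s\not\equiv t$, this follows from coherence. If $s\equiv t$, then $\chi(t)$ is congruent to $\eta_w(x)$, which is $0$ or a date of $w$. By the choice of $\rho$ the cell is then a point cell, so $t\in C(b)$.

Hence $\chi(s)=\psi(s)$, and (I) applies to $x$. It gives
$$\chi(\mu(x))=\psi(\mu(x))\in\eta_w(x)+\mathbb N.$$
This is (3), unless $x=x_a$ and our decision is *reset*. In that case our decision differs from that of $\mathcal A$, so it was prescribed by (D2). Since $\mu(x_a)\equiv s\in C_e$, the condition of (D2) forces $s\equiv t$. Then $\chi(t)\equiv\eta_w(x)$ and $\chi(t)\ge\eta_w(x)$, which is again (3).

By (2) and (3), we have $\mu_1(x)\ge t-K$ and $\mu_1(x)\equiv s$. So every clock satisfying (2) is in the domain of $\mu_2$.

It remains to check that the decision is feasible. Let $s\in C_e$. By (1), $\chi(s)=\eta_{w'}(x)+c$ for some clock $x$ and some $c\in\{0,\dots,K\}$. As $s\ge t$, this clock satisfies (2). By (3), $s=\mu_2(x)+c-i$ for some $i\in\mathbb N$. Moreover $c-i\ge0$, because $s\ge t\ge\mu_2(x)$. Thus $s\in\mathrm{Tick}(\mu_2,t)$.

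The decision is therefore allowed, and the node has a child with position $(b',\pi\circ\mu_2)$. Since $\psi'\pi=\chi$, property (I) for this child is the implication from (2) to (3). ∎

**Proof of Theorem 1.** Each pass through the inner loop performs an update, by Proposition 6. So does each counterexample $w$. Indeed, if $\mathcal H$ has a run on $w$ ending in $(b,\mu)$, then $f(b)$ is the verdict of $\mathcal H$, which differs from $f(w)$. The chain of Proposition 9 is then an inconsistency. If $\mathcal H$ has no run on $w$, then $q_0$ is invalid and Proposition 10 applies.

By Proposition 5, the algorithm stops after at most $U+1$ equivalence queries. It stops only when the teacher accepts.

By Propositions 8 and 9, each explored refutation has at most $M\cdot2^{\min(d,M)}$ nodes, and at most $M$ nodes if $k\le2$. The work per node and all other work are polynomial, provided that words and warps keep polynomial size. We now check this.

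*The set $B$ and the links.* Passing to an extension at most doubles the common denominator of the dates, and adds at most $K+1$ to the last date. So these words and all links have size $\mathrm{poly}(N)$.

*Lengths and integer parts.* Each inconsistency is built from a counterexample, or from a stored pair by adding at most $M$ events to a suffix. There are at most $U$ updates, so lengths stay polynomial. A warp moves all points by the same amount, up to one time unit. Each warp applied to a suffix maps some non-negative date to a date bounded by $\mathrm{poly}(M)$. So integer parts keep polynomial size.

*Fractional parts.* A warp that fixes $T(b)$ pointwise preserves verdicts after $b$, adjacent pairs at $b$, and the values of $\mu$ in any position $(b,\mu)$. Applying it is a step of type (S1). Given $l$ dates, we can choose such a warp to spread them evenly in the gaps of $T(b)+\mathbb Z$. Their fractional parts then have $O(N+\log l)$ bits. We do this before storing an adjacent pair, and after each event in the proof of Proposition 9. The map $\eta$ of that proof need not be computed.

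*The warps of Proposition 10.* Each is stored as a composition of at most $2M$ piecewise affine maps of polynomial size. It and its inverse can be evaluated in polynomial time. ∎

**Proof of Corollary 1.** The bounds above use only that each negative answer comes with a genuine counterexample. They remain valid if the teacher stops early. Part (a) is thus the case $d=0$. For a given sequence of actions, the words with a coincidence lie on finitely many hyperplanes.

For (b), submit instead of $\mathcal H$ the automaton $\mathcal H^\circ$ obtained by deleting the transitions of point cells and replacing $>$ by $\ge$. It is deterministic, its guards use only $<$ and $\ge$, and it agrees with $\mathcal H$ on words without coincidences. If the teacher accepts it, return it.

Given a counterexample $w$, let $w^+$ have the dates $\tau_i+i\epsilon$. Choose $\epsilon>0$ so small that every difference $\tau_j-\tau_i$ with $0\le i<j$ keeps its integer part. Then $w^+$ has no coincidence. Guards using only $<$ and $\ge$ depend only on these integer parts. So neither $\mathcal A$ nor $\mathcal H^\circ$ distinguishes $w$ from $w^+$. Hence $w^+$ is a counterexample to $\mathcal H$, and the algorithm runs with $d=0$. ∎

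### B.5 Proofs of Section 6

Along a script, the *colour of a clock* is that of the event at which it was last reset. A clock that has never been reset has no colour.

**Proof of Proposition 11.** The automaton checks that the actions follow the script of some $y\in\{0,1\}^h$. It learns $y_i$ from the third action of stage $i$. If $y=z$, it blocks after the last stage. Let $j$ be the first index with $y_j\ne z_j$, or $\infty$ if there is none. The automaton performs exactly the following resets:

- $x_a$ on the first event of stage $i$ if $z_i=0$, and on the second if $z_i=1$;
- $x_a$ on the fifth event of every stage;
- the clocks of the sixth and seventh events in stages $i<j$;
- the clocks of the third and fourth events in stages $i\ge j$;
- $x_b$ on the first white event;
- $x_b$ and $x_c$ on the two initial events.

Each of these decisions depends only on the actions read so far, including the current one.

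Until the third event of stage $j$, the clock $x_b$ is red and $x_c$ is blue. If $z_j=0$, this event overwrites $x_b$, and $x_a$ is red. If $z_j=1$, it overwrites $x_c$, and $x_a$ is blue. In both cases no colour is lost. After the fourth event, $x_c$ is red until the end, and $x_b$ is blue until the first white event. Each green colour is held by $x_a$ between its two events, and white is held by $x_b$.

Thus, just before any event whose colour has already occurred, some clock has this colour. The corresponding rounds differ by at most $5$. The maximum occurs between round $2$ of a stage and round $3$ of the next. The guard requires this clock to equal the difference of the rounds. By induction along the word, these guards hold exactly when all the constraints of $E_y$ hold.

A location stores the index of the event, the last two bits of $y$ that were read, and whether stage $j$ is past, current or not yet detected. This determines the guards and resets, and gives $O(h)$ locations. Each location has at most one transition per action. ∎

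**Proof of Proposition 12.** Number the colours $1,\dots,h+3$ in the order red, blue, $\mathrm{green}_1,\dots,\mathrm{green}_h$, white. Let $w_z$ follow the script of $z$, with an event of round $r$ and colour $p$ at date $r+p/(h+4)$. These dates are strictly increasing, and $w_z\in E_z$.

A colour is *pending* after a prefix if it occurs both in the prefix and later. A *perturbation* of $w_z$ chooses a prefix and a pending colour, and delays all later events of this colour by $\epsilon=1/(2h+8)$. Its dates are still strictly increasing, and it is not in $L$.

Suppose that a deterministic RERA accepts every $w_z$ and rejects every perturbation. We derive a contradiction.

First, after each prefix of $w_z$, every pending colour is the colour of some clock. Suppose not, and consider the corresponding perturbation. As long as the two runs agree, a clock value differs between them only if exactly one of the current event and the last reset is delayed. These two then have different colours, or the clock was never reset. So the value is at distance at least $2\epsilon$ from $\mathbb Z$, and it changes only by $\epsilon$. The runs therefore agree to the end and the perturbation is accepted, which is impossible.

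We now choose $z$ bit by bit, so that $x_b$ is red and $x_c$ is blue at the start of each stage. This holds after the two initial events, since both colours are pending. The run up to the second event of stage $i$ does not depend on $z_i,\dots,z_h$. We look at $x_a$ at this point.

- If $x_a$ is not blue, choose $z_i=0$. The third event has action $c$. Since $x_c$ is the only blue clock, it is not reset. After the fifth event $x_a$ must be $\mathrm{green}_i$, and $x_c$ is still blue. So $x_b$ must be red.
- If $x_a$ is blue, choose $z_i=1$. The third event has action $b$. Since $x_b$ is the only red clock, it is not reset. After the fifth event $x_a$ must be $\mathrm{green}_i$, and $x_b$ is still red. So $x_c$ must be blue.

The last three events of the stage cannot change these colours.

After stage $h$, the only red clock is therefore $x_b$. The next event is white and has action $b$. After it both white and red are pending, and only $x_b$ can hold either of them. This is the contradiction. ∎

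**Proof of Theorem 2.** The teacher answers membership queries according to $L$. It answers each equivalence query with the word given by Proposition 12.

Each answer concerns a single timed word, which lies in at most one set $E_z$. The answer is therefore legitimate for all targets $L_z$ but at most one. After fewer than $2^h-1$ queries, at least two targets are consistent with all answers. They are distinct, because the sets $E_z$ are non-empty and disjoint. So the learner cannot stop yet.

After $2^h-1$ queries, some $L_z$ is still consistent with all answers. By Proposition 11 it is accepted by a deterministic RERA with $O(h)$ locations and constants at most $5$. ∎
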